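\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\ball}{\{0,1\}^n_{\leq k}}
\newcommand{\OMB}{\mathrm{OMB}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Threshold Weight of Decision Lists on Small Hamming Balls in the Parity Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Threshold Weight of Decision Lists on Small Hamming Balls}
\institute{}
\maketitle

\begin{abstract}
Podolskii and Proskurin showed that a decision list over the Hamming ball $\ball$ has a polynomial threshold function of degree $O(\sqrt{k})$ and weight $n^{O(\sqrt{k})}$. We study how far the weight can be lowered when the degree is unrestricted and the input bits may be re-encoded.

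For fixed $k$ we show that in the parity basis, with real coefficients and margin $1$, the worst-case weight is $\Theta_k\big((\log n)^{\lfloor \log_2 k\rfloor}\big)$. With integer coefficients the exponent lies between $\lfloor \log_2 k\rfloor$ and $2\lfloor \log_2 k\rfloor+1$. The lower bound holds even if parities are replaced by arbitrary products of one-bit functions, each product bounded by $1$ on the ball.

Pointwise approximation in the same model is much more expensive. Error $1/3$ takes weight $(\log n)^{\Theta(\sqrt{k})}$ for $2\le k\le(\log n)^{1/4}$ and large $n$, and exact representation takes weight $\Theta_k((\log n)^{k-1})$ for fixed $k\ge2$.
\end{abstract}

\section{Introduction}

This paper is about the weight of polynomial threshold functions on sparse inputs.

\begin{definition}
Let $X\subseteq\{0,1\}^n$ and $f\colon X\to\{-1,1\}$. A polynomial $p$ with integer coefficients is a polynomial threshold function (PTF) for $f$ if $f(x)p(x)>0$ on $X$. Its weight is the $\ell_1$-norm of its vector of coefficients.
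\end{definition}

The weight depends on how the bits are encoded. In the \emph{monomial basis} we write $p$ in the variables $x_i\in\{0,1\}$. In the \emph{parity basis} we write it in the variables $1-2x_i$, that is, as a combination of the functions $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. We consider the following functions $f$.

\begin{definition}
A decision list consists of an ordered set of literals, each with a label in $\{-1,1\}$, and a default label. It outputs the label of the first true literal, or the default if there is none. The list ODD-MAX-BIT, written $\OMB_n$, outputs $(-1)^i$ for the largest $i$ with $x_i=1$, and outputs $1$ on $0^n$.
\end{definition}

Low-weight PTFs for decision lists are a tool in attribute-efficient learning. On the whole cube, Beigel~\cite{Bei} proved that $\OMB_n$ needs weight $2^{\Omega(n/d^2)}$ at degree $d$. Podolskii and Proskurin~\cite{PP}, sharpening a construction of Klivans and Servedio~\cite{KS}, matched this bound for $d=O((n/\log n)^{1/3})$. Servedio, Tan and Thaler~\cite{STT} showed that in the parity basis the weight keeps falling at larger degrees. At degree $n$ it is $O(n)$, because a decision list is a decision tree of linear size~\cite{KM}. Tradeoffs for pointwise approximation in this basis were obtained in~\cite{BW,HV}.

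The Hamming ball $\ball$ is the set of inputs with at most $k$ ones. Long and Servedio~\cite{LS} studied linear threshold functions on it. Podolskii and Proskurin~\cite{PP} found that on the ball every decision list has a PTF of degree $O(\sqrt k)$ and weight $n^{O(\sqrt k)}$, obtained by approximating the list pointwise. Their lower bound stops at degree about $\sqrt k$. They ask for lower bounds at larger degrees and for the weight of pointwise approximations.

We ask how far the bound $n^{O(\sqrt k)}$ can be improved if neither the degree nor the basis is prescribed. In the monomial basis the weight is at least linear, since the values of $\OMB_n$ at $0^n$ and at the unit vectors force $\lceil n/2\rceil$ nonzero coefficients. In the parity basis, for fixed $k$ and unrestricted degree, the best earlier lower bound known to us comes from the greater-than function. On inputs with ones in one odd and one even position, $\OMB_n$ compares two numbers. The bounds on the margin~\cite{FSSS} and the discrepancy~\cite{SY} of greater-than then give weight $\Omega(\log n)$ for every $k\ge2$.

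\paragraph*{Our results}

Let $W(f)$ be the least weight in the parity basis of a real polynomial $p$, of any degree, with $f(x)p(x)\ge1$ on $\ball$. Put $h=\lfloor\log_2k\rfloor$. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that for every fixed $k$
\[
\max_{L} W(L)=\Theta_k\big((\log n)^{h}\big),
\]
where $L$ ranges over decision lists. Thus the weight has order $\log n$ for $k=2,3$, order $\log^2n$ for $k=4,\dots,7$, and so on. With integer coefficients we get PTFs of weight $O_k((\log n)^{2h+1})$.

The lower bound holds for $\OMB_n$. It remains true if parities are replaced by arbitrary functions $\prod_i\varphi_i(x_i)$ bounded by $1$ on the ball. These include monomials, conjunctions of literals, and monomials in any encoding of the bits by complex numbers of modulus at most $1$. So for fixed $k$ the parity basis is optimal among all these choices.

Next we turn to pointwise approximation in the same model (Theorems~\ref{thm:approxupper} and~\ref{thm:approxlower}). For $2\le k\le(\log n)^{1/4}$ and large $n$, the worst-case weight for error $1/3$ is $(\log n)^{\Theta(\sqrt k)}$. For fixed $k\ge 2$ and error $0$ it is $\Theta_k((\log n)^{k-1})$. In particular, a PTF obtained by approximating the whole list to error $1/3$ has exponent of order at least $\sqrt k$, although order $\log k$ is possible.

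The logarithmic exponent persists for slowly growing $k$, but not much further. The worst-case value of $W$ is $(\log n)^{(1+o(1))h}$ whenever $2\le k=o(\log\log n)$. For every fixed $\gamma>0$ it is at least $(\log n)^{k^{\Omega(1)}}$ when $(\log\log n)^{1+\gamma}\le k\le(\log n)^{1/4}$ (Theorem~\ref{thm:growing}).

Our polynomials have large degree, so they do not speed up the learning algorithms of~\cite{KS,PP}. Large degree is unavoidable: for $k\ge2$ the function $\OMB_n$ depends on all variables on the ball, so a PTF of weight $w$ has degree at least $n/w$.

\paragraph*{Our techniques}

For the upper bound we place the ones of the input in the tree of dyadic intervals. A sum over one level of the tree costs nothing, so a sum over all levels costs a factor $\log n$. We show that one such sum halves the radius. The argument is related to Blum's conversion of decision trees of small rank into decision lists of small width~\cite{Blu}. For approximation we use the polynomial form from~\cite{PP}, which goes back to Sherstov~\cite{She20}; what is new there is the bound on its weight.

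For the lower bounds we embed an arbitrary decision tree with $k$ leaves into the ball. Each leaf becomes a one of the input, and each query decides which of two clusters of ones lies to the right. The distance $t$ between the clusters is drawn with probability proportional to $1/t$. For a single comparison this choice is due to Srinivasan and Yehudayoff~\cite{SY}, following Kwapie\'n and Pe{\l}czy\'nski~\cite{KwP}. We nest many comparisons and use the $\ell^p$-boundedness of the Hilbert transform to show that each unit of degree needed for the tree costs a factor of about $\log n$ in weight. The general plan of deriving weight bounds from degree bounds goes back to Krause and Pudl\'ak~\cite{KrP}.

\paragraph*{Organization}

Section~\ref{sec:prelim} fixes the notation and lists the known results that we use. Section~\ref{sec:sign} treats sign representation and Section~\ref{sec:approx} treats pointwise approximation. Two standard arguments are given in the appendix.

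\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $n\ge2$, $D=\lceil\log n\rceil$ and $h=\lfloor\log k\rfloor$. Hidden constants are absolute unless a subscript is shown. We write $|x|=\sum_ix_i$. For $U\subseteq[n]$, the vector $x_U$ is obtained from $x$ by setting the coordinates outside $U$ to $0$.

For $F\colon\ball\to\R$ let $|||F|||$ be the minimum of $\sum_S|c_S|$ over all representations $F=\sum_Sc_S\chi_S$ valid on the ball. This norm is submultiplicative, and the indicator of a subcube has norm at most $1$. For $f\colon\ball\to\{-1,1\}$ put
\[
W(f)=\min\{|||F|||: fF\ge1\},\qquad W_\varepsilon(f)=\min\{|||F|||: |F-f|\le\varepsilon\},
\]
with the inequalities required at all points of the ball. Every PTF for $f$ in the parity basis has weight at least $W(f)$.

\begin{definition}
A product feature is a function $\varphi(x)=\prod_{i=1}^n\varphi_i(x_i)$, with $\varphi_i\colon\{0,1\}\to\CC$, such that $|\varphi|\le1$ on $\ball$. A product representation of $F\colon\ball\to\R$ of weight $w$ is a finite sum $F=\sum_tc_t\varphi^{(t)}$ of product features with $\sum_t|c_t|=w$.
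\end{definition}

We define $W^*(f)$ and $W^*_\varepsilon(f)$ as above, taking the infimum over product representations. Parities are product features, so $W^*\le W$ and $W^*_\varepsilon\le W_\varepsilon$.

In the upper bounds it is enough to treat the functions
\[
f_b(x)=b_{\min\{i\,:\,x_i=1\}},\qquad b\in\{-1,1\}^n,\quad x\ne0^n .
\]

\begin{lemma}\label{lem:monotone}
Suppose that for every $b$ there is a function $P$ with $P(0^n)=0$ and $|||P|||\le w$ such that $f_bP\ge1$ at all nonzero points of the ball. Then $W(L)\le(k+1)(w+1)$ for every decision list $L$. The same holds for $W_\varepsilon(L)$, with the condition $|P-f_b|\le\varepsilon$ in place of $f_bP\ge1$.
\end{lemma}
\begin{proof}
First let $L$ have no negated literals. Delete repeated literals, append the unused variables with the default label, and rename the variables. Now $L=f_b$ away from $0^n$. Adding $L(0^n)$ times the indicator of $0^n$ to $P$ gives weight at most $w+1$.

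In general, let $\bar y_1,\dots,\bar y_s$ be the negated literals of $L$ in order. Let $t(x)$ be the largest $t\in\{0,\dots,s\}$ with $y_1=\dots=y_t=1$. On the ball $t(x)\le k$. Each condition $t(x)=t$ defines a subcube or the empty set, and there $L$ agrees with a list without negated literals. Multiply the representation of each of these lists by the indicator of its subcube and add the results. \qed
\end{proof}

We use three known theorems.

\begin{theorem}[Nisan and Szegedy~\cite{NS}]\label{thm:NS}
A real polynomial that approximates the $\pm1$-valued OR of $m\ge1$ bits to within $2/3$ has degree $\Omega(\sqrt m)$.
\end{theorem}

\begin{theorem}[Beigel~\cite{Bei}; see {\cite[Section 1.1]{She19}}]\label{thm:beigel}
There is a constant $c>0$ with the following property. If $d\ge1$ and $q$ is a real polynomial of degree at most $d$ with $\OMB_m\cdot q\ge1$ on $\{0,1\}^m$, then $\max_{\{0,1\}^m}|q|\ge2^{cm/d^2-1}$.
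\end{theorem}

\begin{theorem}[Riesz~\cite{Rie}; the constant is from~\cite{BK}]\label{thm:riesz}
Let $2\le p<\infty$ and let $g\colon\Z\to\CC$ have finite support. Then $\mathcal Hg(u)=\sum_{t\ne0}g(u+t)/t$ satisfies
$\|\mathcal Hg\|_p\le\pi\cot\big(\tfrac{\pi}{2p}\big)\|g\|_p\le2p\|g\|_p$.
\end{theorem}

We need the following standard consequence, proved in the appendix.

\begin{corollary}\label{cor:truncated}
For such $p,g$ and every integer $M\ge1$, the function $\mathcal H_Mg(u)=\sum_{0<|t|<M}g(u+t)/t$ satisfies $\|\mathcal H_Mg\|_p\le3p\|g\|_p$.
\end{corollary}

Finally, $T_d$ denotes the Chebyshev polynomial, $T_d(\cos\xi)=\cos d\xi$. It satisfies $T_d'(1)=d^2$ and $T_d(y)=2yT_{d-1}(y)-T_{d-2}(y)$.

\section{Sign representation on Hamming balls}\label{sec:sign}

\subsection{Upper bound}

We build our polynomials out of linear forms. Call $A(x)=\sum_ig_ix_i$ a \emph{unit form} if all $g_i\in[-1,1]$. For $P\in\R[x_1,\dots,x_n]$ let $\cost(P)$ be the infimum of $\sum_t|c_t|(2k^2)^{r_t}$ over all polynomial identities
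\[
P=\sum_tc_tA_{t,1}\cdots A_{t,r_t}
\]
with unit forms $A_{t,s}$, real $c_t$ and $r_t\ge0$. The cost is subadditive and submultiplicative.

\begin{lemma}\label{lem:cost}
On $\ball$ we have $|||P|||\le\cost(P)$.
\end{lemma}
\begin{proof}
A unit form is a difference of two unit forms with nonnegative coefficients. So it suffices to show that $|||A|||\le k^2$ when all $g_i\in[0,1]$. For $y\in[-1,1]$ put each $i$ into $S$ independently with probability $g_i(1-y)/2$. Then
\[
G_y(x)=\E\chi_S(x)=\prod_{i\,:\,x_i=1}(1-g_i+g_iy)
\]
has norm at most $1$. For $x$ in the ball it is a polynomial in $y$ of degree at most $k$, and its derivative at $y=1$ is $A(x)$.

Interpolate at the nodes $y_j=\cos(j\pi/k)$, $0\le j\le k$. This gives $A=\sum_j\gamma_jG_{y_j}$ on the ball, where $\gamma_j$ is the derivative at $1$ of the $j$th Lagrange basis polynomial. The product formula for that polynomial shows that $\gamma_j$ has sign $(-1)^j=T_k(y_j)$. Hence $\sum_j|\gamma_j|=T_k'(1)=k^2$. \qed
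\end{proof}

The next lemma lets us evaluate a polynomial on many disjoint blocks at once.

\begin{lemma}\label{lem:local}
Let $P(0^n)=0$ and let $\mathcal U$ be a family of pairwise disjoint subsets of $[n]$. Then $\cost\big(\sum_{U\in\mathcal U}P(x_U)\big)\le\cost(P)$.
\end{lemma}
\begin{proof}
The terms with $r_t=0$ add up to $P(0^n)=0$ and can be dropped. So consider one product $A_1\cdots A_r$ with $r\ge1$. Independently for each $U$, choose signs $\epsilon_{U,1},\dots,\epsilon_{U,r}$ uniformly subject to their product being $1$. The product of any nonempty proper subset of these signs has mean $0$. Therefore
\[
\sum_{U\in\mathcal U}\prod_{s=1}^rA_s(x_U)=\E\prod_{s=1}^r\Big(\sum_{U\in\mathcal U}\epsilon_{U,s}A_s(x_U)\Big).
\]
The sets $U$ are disjoint, so each factor on the right is a unit form. \qed
\end{proof}

In the upper bounds we may assume $n=2^D$, since we can add variables and set them to $0$ at the end. A \emph{dyadic interval} is a set $\{a2^\ell+1,\dots,(a+1)2^\ell\}\subseteq[n]$ with integers $a,\ell\ge0$. If such an interval $U$ has at least two elements, then $U'$ is its left half and $U''$ is its right half. We write $c(U)=|x_U|$.

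\begin{theorem}\label{thm:upper}
For all $k\ge1$, every decision list $L$ on $\ball$ satisfies
\[
W(L)\le(2k)^{O(k)}(\log n)^{\lfloor\log k\rfloor}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:monotone} it suffices to treat $f=f_b$. For $j=0,\dots,h$ we construct a polynomial $P_j$ with $P_j(0^n)=0$ and
\begin{equation}\label{eq:invariant}
1\le f(x)P_j(x)\le2^{|x|}-1\qquad\text{for all Boolean $x$ with }1\le|x|<2^{j+1}.
\end{equation}
Since $k<2^{h+1}$, the polynomial $P_h$ covers the whole ball.

Start with $P_0=\sum_ib_ix_i$. Let $j\ge1$. Let $\theta$ and $\omega$ be the univariate polynomials of degree less than $2^{j+1}$ with the following values on the integers $0\le c<2^{j+1}$: $\omega(c)=2^c$, while $\theta(c)=1$ for $c<2^j$ and $\theta(c)=0$ otherwise. Put $R(x)=\theta(|x|)P_{j-1}(x)$ and
\begin{equation}\label{eq:recursion}
P_j(x)=R(x)+\sum_U\big(1-\theta(c(U))\big)\,\omega(c(U''))\,R(x_{U'}),
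\end{equation}
where $U$ ranges over the dyadic intervals with at least two elements.

We first check~\eqref{eq:invariant}. If $|x|<2^j$, the sum vanishes and $P_j(x)=P_{j-1}(x)$. So let $2^j\le|x|<2^{j+1}$, in which case $R(x)=0$. Call $U$ \emph{heavy} if $c(U)\ge2^j$, and \emph{active} if it is heavy and $1\le c(U')<2^j$. Only active intervals contribute to~\eqref{eq:recursion}. Two heavy intervals cannot be disjoint, so the active ones form a chain $U_1\supsetneq\dots\supsetneq U_s$. As $U_t'$ is not heavy, we have $U_{t+1}\subseteq U_t''$.

Let $i$ be the position of the first one of $x$, and let $V$ be the smallest heavy interval containing $i$. It exists because $[n]$ is heavy, and it is not a singleton because $j\ge1$. If $i\in V''$, then $c(V')=0$ and $V''$ is heavy, contrary to minimality. So $i\in V'$. By minimality $V'$ is not heavy, so $V$ is active. Moreover $V=U_1$: otherwise $V\subseteq U_1''$, and $U_1'$ contains a one to the left of $i$. Hence $f(x_{U_1'})=f(x)$.

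By induction, the term of $U_t$ has absolute value at most
\[
2^{c(U_t'')}\big(2^{c(U_t')}-1\big)=2^{c(U_t)}-2^{c(U_t'')}.
\]
Since $c(U_t)\le c(U_{t-1}'')$, these bounds telescope, and the terms with $t\ge2$ have total absolute value at most $2^{c(U_1'')}-1$. The term of $U_1$, multiplied by $f(x)$, lies between $2^{c(U_1'')}$ and $2^{c(U_1)}-2^{c(U_1'')}$. This gives~\eqref{eq:invariant}.

Now we bound the cost. Let $\psi$ be one of $\theta$, $1-\theta$, $\omega$, and let $A$ be a unit form. The $m$th finite difference of $\psi$ at $0$ is at most $2^m$ in absolute value for $m<2^{j+1}$. Also $\cost(A-a)\le4k^2$ for $0\le a<2^{j+1}\le2k$. Newton's interpolation formula therefore gives
\[
\cost(\psi(A))\le\sum_{m<2^{j+1}}(8k^2)^m\le(8k^2)^{2^{j+1}}=:\Gamma_j .
\]
In particular $\cost(R)\le\Gamma_j\cost(P_{j-1})$.

Fix one of the $D$ possible lengths of $U$, and let $E$ be the union of the left halves of the intervals of that length. Put
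\[
G(x)=\big(1-\theta(|x|)\big)\,\omega(|x_{[n]\setminus E}|)\,R(x_E).
\]
Then $G(0^n)=0$, and $\cost(G)\le\Gamma_j^3\cost(P_{j-1})$ by Lemma~\ref{lem:local} with $\mathcal U=\{E\}$. The term of $U$ in~\eqref{eq:recursion} equals $G(x_U)$. By Lemma~\ref{lem:local} again, all the terms of this length together cost at most $\cost(G)$. So $\cost(P_j)\le2D\,\Gamma_j^3\cost(P_{j-1})$.

Finally $\sum_{j=1}^h2^{j+1}\le4k$, whence $\cost(P_h)\le2k^2(8k^2)^{12k}(2D)^h$. Lemma~\ref{lem:cost} completes the proof. \qed
\end{proof}

The sampling argument of Bruck and Smolensky~\cite{BS}, recalled in the appendix, makes the coefficients integral.

\begin{corollary}\label{cor:integer}
Every decision list on $\ball$ has a PTF of weight at most $(2k)^{O(k)}(\log n)^{2\lfloor\log k\rfloor+1}$ in the parity basis.
\end{corollary}

\subsection{Lower bound}

A \emph{read-once tree} $\mathcal T$ is a rooted tree in which every internal node $v$ has two children $v_-,v_+$ and its own variable $\sigma_v\in\{-1,1\}$, and every leaf has a label in $\{-1,1\}$. To compute $\mathcal T(\sigma)$, start at the root, always move to the child named by the sign of $\sigma_v$, and output the label of the leaf reached. All our lower bounds follow from one lemma.

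\begin{lemma}\label{lem:transfer}
Let $\mathcal T$ be a read-once tree of depth $\Delta$ with $m$ leaves, $2\le m\le k$. Suppose that
\[
\delta:=\frac{72m^2\Delta}{\log n}\le\frac12 .
\]
Then there are distributions $\mu_\sigma$ on $\ball$ with the following properties.
\begin{enumerate}
\item $\OMB_n(x)=\mathcal T(\sigma)$ for all $x$ in the support of $\mu_\sigma$.
\item If $F$ has a product representation of weight $w$, then for every integer $d\ge1$ there is a real polynomial $q$ of degree less than $d$ such that
\[
\Big|\E_{x\sim\mu_\sigma}F(x)-q(\sigma)\Big|\le10w\delta^d\qquad\text{for all }\sigma .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $Y=\lfloor n^{1/(4\Delta)}\rfloor$, $N=Y^{2\Delta}$ and $I=\{0,\dots,3N-1\}$. Since $\log n\ge144m^2\Delta$, we have
\[
Y\ge3,\qquad\ln Y\ge\frac{\log n}{12\Delta},\qquad6mN\le6m\sqrt n\le n .
\]

\emph{The distributions.} For an internal node $v$ at distance $i$ from the root put $K_v=Y^{2(\Delta-1-i)}$. Choose an integer $t_v$ with $K_v\le t_v<YK_v$, giving the value $t$ probability $1/(Z_vt)$. The normalizing sum satisfies $Z_v\ge\ln Y$. Choose the location $a(\mathrm{root})$ uniformly from $\{N,\dots,2N-1\}$. All these choices are independent. The other nodes get the locations
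\[
a(v_-)=a(v),\qquad a(v_+)=a(v)+\sigma_vt_v .
\]

A leaf in the subtree of a child of $v$ has its location within
\[
YK_v(Y^{-2}+Y^{-4}+\cdots)=\frac{Y}{Y^2-1}K_v<\frac{K_v}2
\]
of the location of that child. The two children are at least $K_v$ apart. So all the leaves under the child named by $\sigma_v$ lie strictly to the right of all the leaves under the other child. It follows that the unique rightmost leaf is the one reached by $\mathcal T$ on $\sigma$. In the same way every leaf is within $N/2$ of the root, so its location is in $I$.

Number the leaves $1,\dots,m$. For leaf $j$ and $a\in I$ define
\[
\pi_j(a)=\begin{cases}2ma+2j&\text{if the label of $j$ is }1,\\2ma+2j-1&\text{if the label of $j$ is }-1.\end{cases}
\]
The sets $\pi_j(I)\subseteq[n]$ are disjoint, and $a<a'$ implies $\pi_j(a)<\pi_{j'}(a')$ for all $j,j'$. For $(a_1,\dots,a_m)\in I^m$ let $x(a_1,\dots,a_m)\in\ball$ have its ones at the positions $\pi_j(a_j)$. Let $\mu_\sigma$ be the distribution of this point when $a_j$ is the location of leaf $j$. Its last one comes from the leaf reached by $\mathcal T$, which proves the first property.

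\emph{The mean of one feature.} Let $\varphi$ be a product feature. As the sets $\pi_j(I)$ are disjoint,
\[
\varphi(x(a_1,\dots,a_m))=g_1(a_1)\cdots g_m(a_m)\qquad\text{on }I^m
\]
for some functions $g_j\colon I\to\CC$. The left side is bounded by $1$ on all of $I^m$, so $\prod_j\max|g_j|\le1$. After rescaling we may assume that every $|g_j|\le1$. Extend $g_j$ by zero to $\Z$.

For an internal node $v$ define two operators on functions $g\colon\Z\to\CC$ of finite support:
\[
M_vg(u)=\E\frac{g(u+t_v)+g(u-t_v)}2,\qquad H_vg(u)=\E\frac{g(u+t_v)-g(u-t_v)}2 .
\]
Then $(M_v+\sigma_vH_v)g(u)=\E g(u+\sigma_vt_v)$. The operator $M_v$ is an average of shifts, so its norm on $\ell^p(\Z)$ is at most $1$. Further, $H_v=(\mathcal H_{YK_v}-\mathcal H_{K_v})/(2Z_v)$. By Corollary~\ref{cor:truncated}, for $2\le p\le2m$,
\begin{equation}\label{eq:small}
\|H_vg\|_p\le\frac{3p}{Z_v}\|g\|_p\le\frac{6m}{\ln Y}\|g\|_p\le\frac\delta m\|g\|_p .
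\end{equation}

We now replace the signs $\sigma_v$ by complex variables $z_v$. Put $\Psi_j=g_j$ at the leaves, and
\[
\Psi_v=\Psi_{v_-}\cdot(M_v+z_vH_v)\Psi_{v_+},\qquad\Phi(z)=\frac1N\sum_{u=N}^{2N-1}\Psi_{\mathrm{root}}(u).
\]
Then $\Phi$ is a polynomial in $z$. For $z=\sigma$, independence and induction show that $\Psi_v(u)$ is the mean of the product of the $g_j(a_j)$ over the leaves under $v$, when $v$ is placed at $u$. Hence $\Phi(\sigma)=\E_{x\sim\mu_\sigma}\varphi(x)$.

\emph{A bound for large $z$.} Suppose that all $|z_v|\le1/\delta$. Let $m_v$ be the number of leaves under $v$ and put $p_v=2m/m_v$. Then $2\le p_v\le2m$ and $1/p_v=1/p_{v_-}+1/p_{v_+}$. H\"older's inequality and~\eqref{eq:small} give
\[
\|\Psi_v\|_{p_v}\le\Big(1+\frac1m\Big)\|\Psi_{v_-}\|_{p_{v_-}}\|\Psi_{v_+}\|_{p_{v_+}} .
\]
There are $m-1$ internal nodes, and $\|g_j\|_{2m}\le(3N)^{1/(2m)}$ at each leaf. Thus $\|\Psi_{\mathrm{root}}\|_2\le e\sqrt{3N}$. By Cauchy--Schwarz, $|\Phi(z)|\le e\sqrt3<5$.

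Let $\Phi_r$ be the homogeneous part of $\Phi$ of degree $r$. For fixed $\sigma$, the polynomial $\Phi(\zeta\sigma)=\sum_r\Phi_r(\sigma)\zeta^r$ is bounded by $5$ on the circle $|\zeta|=1/\delta$. Cauchy's estimate gives $|\Phi_r(\sigma)|\le5\delta^r$. Since $\delta\le1/2$,
\[
\Big|\Phi(\sigma)-\sum_{r<d}\Phi_r(\sigma)\Big|\le10\delta^d .
\]
To obtain $q$, combine these truncations with the coefficients of the product representation of $F$ and take the real part. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For all $k\ge2$, on $\ball$ we have
\[
W(\OMB_n)\ge W^*(\OMB_n)\ge\frac1{10}\left(\frac{\log n}{144k^2h}\right)^{h},\qquad h=\lfloor\log k\rfloor .
\]
\end{theorem}
\begin{proof}
Let $F$ satisfy $\OMB_n\cdot F\ge1$ and have a product representation of weight $w$. Then $w\ge1$, so we may assume $\log n\ge144k^2h$.

Let $\mathcal T$ be the complete tree of depth $h$, with each leaf labelled by the product of the signs on the path to it. It has $2^h\le k$ leaves, and $\delta\le72k^2h/\log n\le1/2$. Apply Lemma~\ref{lem:transfer} with $d=h$. The first property gives $\mathcal T(\sigma)\E_{\mu_\sigma}F\ge1$.

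Suppose that $10w\delta^h<1$. Then $\mathcal T(\sigma)q(\sigma)>0$ for all $\sigma$. Substitute one variable $\tau_i$ for all the $\sigma_v$ at distance $i-1$ from the root. Then $\mathcal T$ becomes $\tau_1\cdots\tau_h$, which is orthogonal on $\{-1,1\}^h$ to every polynomial of degree less than $h$. This contradiction shows that $w\ge\delta^{-h}/10$. \qed
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, with the trivial bound $W\ge1$ for $k=1$, give our main result.

\begin{corollary}\label{cor:main}
For fixed $k\ge1$, both $\max_LW(L)$ and $\max_LW^*(L)$, taken over the decision lists on $\ball$, are $\Theta_k((\log n)^{\lfloor\log k\rfloor})$. For $2\le k=o(\log\log n)$ both are $(\log n)^{(1+o(1))\lfloor\log k\rfloor}$.
\end{corollary}

This has a meaning in communication complexity. The \emph{discrepancy} of a partial sign matrix $G$ is $\min_\mu\max_{\alpha,\beta}|\E_\mu G(y,z)\alpha(y)\beta(z)|$, where $\mu$ is a distribution on the domain of $G$ and $\alpha,\beta$ take values in $[-1,1]$. In the next corollary the two strings are only promised to be close. The different promise that each string is sparse is studied in~\cite{FLLN}.

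\begin{corollary}
For fixed $k$, the function $\OMB_n(y\oplus z)$ on the pairs $y,z\in\{0,1\}^n$ at Hamming distance at most $k$ has discrepancy $\Theta_k((\log n)^{-\lfloor\log k\rfloor})$.
\end{corollary}
\begin{proof}
We show that the discrepancy equals $1/W(f)$ for $f=\OMB_n$. For total functions this duality is due to Chattopadhyay and Mande~\cite{CM}. By the minimax theorem, $1/W(f)=\min_\nu\max_S|\E_\nu f\chi_S|$, where $\nu$ ranges over the distributions on the ball. Taking $\alpha=\beta=\chi_S$ shows that the discrepancy is at least $1/W(f)$.

Conversely, let $y$ be uniform and let $z=y\oplus x$, with $x$ drawn independently from an optimal $\nu$. The correlation equals $\sum_S\hat\alpha(S)\hat\beta(S)\E_\nu f\chi_S$. By Cauchy--Schwarz and Parseval its absolute value is at most $1/W(f)$. \qed
\end{proof}

A different tree shows that the exponent stops being logarithmic in $k$ soon after $k$ passes $\log\log n$. In particular, the factor $(2k)^{O(k)}$ in Theorem~\ref{thm:upper} cannot be made polynomial in $k$.

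\begin{theorem}\label{thm:growing}
Let $n$ be sufficiently large, $\lambda=\log\log n$ and $\lambda\le k\le(\log n)^{1/4}$. Then on $\ball$ we have $W^*(\OMB_n)\ge(\log n)^{\Omega((k/\lambda)^{1/3})}$.
\end{theorem}
\begin{proof}
Let $F$ and $w$ be as in the proof of Theorem~\ref{thm:lower}. Regard $\OMB_{k-1}$, with its bits encoded by signs, as a read-once tree $\mathcal T$ with $k$ leaves. Then $\delta\le72k^3/\log n\le2^{-\lambda/5}$ for large $n$. Apply Lemma~\ref{lem:transfer} with $d=\lceil(k/\lambda)^{1/3}\rceil$.

If $10w\delta^d\le1/2$, then $\mathcal T\cdot2q\ge1$. Also $|2q|\le2w+1\le3w$, because $|F|\le w$. Theorem~\ref{thm:beigel} then gives $3w\ge2^{c(k-1)/d^2-1}$. So in any case
\[
w\ge\min\Big\{\tfrac1{20}2^{\lambda d/5},\ \tfrac16\,2^{c(k-1)/d^2}\Big\}=2^{\Omega(k^{1/3}\lambda^{2/3})},
\]
which is the stated bound. \qed
\end{proof}

\section{Pointwise approximation on Hamming balls}\label{sec:approx}

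\subsection{Upper bound}

\begin{theorem}\label{thm:approxupper}
For all $k\ge2$, every decision list $L$ on $\ball$ satisfies
\[
W_{1/3}(L)\le(k\log n)^{O(\sqrt k)},\qquad W_0(L)\le k^{O(k)}(\log n)^{k-1}.
\]
\end{theorem}
\begin{proof}
Again it suffices to treat $f_b$ with $n=2^D$. Put $r_i(x)=\sum_{j<i}x_j$. For a univariate polynomial $Q(r)=\sum_sq_sr^s$ consider, as in~\cite{PP},
\[
P_Q(x)=\sum_ib_ix_iQ(r_i(x)).
\]
Then $P_Q(0^n)=0$. If the ones of $x$ are at $i_0<i_1<\cdots$, then $P_Q(x)=\sum_rb_{i_r}Q(r)$. So if $Q(0)=1$, the error of $P_Q$ at the nonzero points of the ball is at most $\sum_{r=1}^{k-1}|Q(r)|$.

To bound the cost, choose $\ell\in\{1,\dots,D\}$ uniformly, and choose independent uniform signs $\epsilon_U$ for the dyadic intervals $U$ of length $2^\ell$. Put $A(x)=\sum_U\epsilon_U|x_{U'}|$. Put $\alpha(i)=\epsilon_U$ if $i\in U''$, and $\alpha(i)=0$ if $i$ lies in a left half. Among the dyadic intervals of all lengths, exactly one has $j\in U'$ and $i\in U''$ if $j<i$, and none does otherwise. Hence $r_i(x)=D\E[\alpha(i)A(x)]$. With $s$ independent copies of $(\alpha,A)$ we get
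\[
\sum_ib_ix_ir_i(x)^s=D^s\E\Big[\Big(\sum_ib_i\alpha_1(i)\cdots\alpha_s(i)x_i\Big)A_1(x)\cdots A_s(x)\Big].
\]
All $s+1$ factors are unit forms. By Lemma~\ref{lem:cost},
\begin{equation}\label{eq:PQ}
|||P_Q|||\le2k^2(2k^2D)^{\deg Q}\sum_s|q_s| .
\end{equation}

For error $0$ take $Q(r)=\prod_{s=1}^{k-1}(1-r/s)$. It has degree $k-1$ and $\sum_s|q_s|=k$.

For error $1/3$ take $t=\lceil2\sqrt k\rceil$ and
\[
Q(r)=\left(\frac{k\,\big(1-T_t(1-2r/k)\big)}{2t^2r}\right)^2 .
\]
This is a polynomial of degree $2t-2$, and $Q(0)=1$ because $T_t'(1)=t^2$. For $1\le r\le k$ we have $0\le Q(r)\le k^2/(t^4r^2)\le1/(16r^2)$, so the error is at most $\pi^2/96<1/3$. By the Chebyshev recurrence, the coefficients of $T_t(1-2r/k)$ have absolute sum at most $7^t$. Thus $\sum_s|q_s|\le49^t$.

In both cases~\eqref{eq:PQ} and Lemma~\ref{lem:monotone} give the claimed bound. \qed
\end{proof}

\subsection{Lower bound}

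\begin{theorem}\label{thm:approxlower}
On $\ball$ the following bounds hold.
\begin{enumerate}
\item If $n$ is sufficiently large and $2\le k\le(\log n)^{1/4}$, then $W^*_{1/3}(\OMB_n)\ge(\log n)^{\Omega(\sqrt k)}$.
\item If $k\ge2$ is fixed, then $W^*_0(\OMB_n)=\Omega_k((\log n)^{k-1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal T$ be the read-once tree with $k$ leaves that computes the OR of $k-1$ variables. Then $\delta\le72k^3/\log n$, which in both cases is at most $(\log n)^{-1/5}\le1/2$ for large $n$. Suppose that $|F-\OMB_n|\le\varepsilon$ and that $F$ has a product representation of weight $w$. By Lemma~\ref{lem:transfer}, for every $d\ge1$ some polynomial $q$ of degree less than $d$ satisfies
\[
|q(\sigma)-\mathcal T(\sigma)|\le\varepsilon+10w\delta^d\qquad\text{for all }\sigma .
\]

For $\varepsilon=1/3$, let $d$ be the least degree at which $\mathcal T$ can be approximated to within $2/3$. Then $d\ge1$, and $d=\Omega(\sqrt k)$ by Theorem~\ref{thm:NS}. We must have $10w\delta^d>1/3$. So $w\ge(\log n)^{d/5}/30\ge(\log n)^{d/6}$ for large $n$.

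For $\varepsilon=0$ take $d=k-1$. Under the uniform distribution, $q$ is orthogonal to $\prod_v\sigma_v$, while $|\E\mathcal T(\sigma)\prod_v\sigma_v|=2^{2-k}$. Hence $10w\delta^{k-1}\ge2^{2-k}$, and $w=\Omega_k((\log n)^{k-1})$. \qed
\end{proof}

\section{Discussion}

For fixed $k$ we have found the exact exponent of $\log n$ for real coefficients. For integer coefficients we only know that it lies between $\lfloor\log k\rfloor$ and $2\lfloor\log k\rfloor+1$. The proof of Theorem~\ref{thm:lower} makes no use of integrality, so by Theorem~\ref{thm:upper} a larger lower bound would need a different argument.

The dependence on $k$ is not settled once $k$ exceeds $\log\log n$. We have no upper bound matching Theorem~\ref{thm:growing}. One might be obtained by combining the recursion~\eqref{eq:recursion} with the block constructions of~\cite{KS,PP}. For $k>(\log n)^{1/4}$ we also leave the weight of pointwise approximation open.

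Finally, Lemma~\ref{lem:transfer} applies to every read-once tree with $k$ leaves. For sign representation and for exact representation, the exponent of $\log n$ equals the degree needed for the hardest such tree. For error $1/3$ we have determined the exponent only up to a constant factor, and it would be interesting to know whether the same exact description holds there.

\appendix

\section{Omitted proofs}

\begin{proof}[of Corollary~\ref{cor:truncated}]
For real $\xi$, the operator with kernel $e^{\mathrm i\xi t}/t$, $t\ne0$, is $\mathcal H$ conjugated by multiplication with $e^{\mathrm i\xi u}$. By Theorem~\ref{thm:riesz} its norm on $\ell^p(\Z)$ is at most $2p$. The Fej\'er kernel is a probability density with Fourier coefficients $\max\{0,1-|t|/M\}$. Averaging over $\xi$ with this density shows that the kernel $(1-|t|/M)/t$, $0<|t|<M$, also has operator norm at most $2p$. It differs from the kernel of $\mathcal H_M$ by $\sign(t)/M$ on $0<|t|<M$, and this difference has $\ell_1$-norm less than $2$. So the norm of $\mathcal H_M$ is at most $2p+2\le3p$. \qed
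\end{proof}

\begin{proof}[of Corollary~\ref{cor:integer}]
Let $F=\sum_Sc_S\chi_S$ satisfy $LF\ge1$ on the ball and have weight $w=W(L)$. Draw $s$ independent signed parities, taking $\sign(c_S)\chi_S$ with probability $|c_S|/w$, and let $p$ be their sum. For a fixed $x$ in the ball, each summand multiplied by $L(x)$ has mean at least $1/w$. Hoeffding's inequality gives $\Pr[L(x)p(x)\le0]\le e^{-s/(2w^2)}$. The ball has at most $(n+1)^k$ points. So for $s=\lfloor2w^2k\ln(n+1)\rfloor+1$ some outcome is a PTF for $L$. Its weight is at most $s$, and Theorem~\ref{thm:upper} gives the claimed bound. \qed
\end{proof}

\end{document}
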